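# The Emergence of Sparsity in Weight-based Feature Selection: an Exact All-or-Nothing Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The $Q-\alpha$ method of Wolf and Shashua ranks features by maximizing a spectral score over weight vectors of unit Euclidean length. Nothing in the criterion asks for positivity or sparsity, yet the weights are observed to share one sign and to split into a few large values and many small ones.

In this work we prove both phenomena. Positivity is deterministic: it holds at every limit point of the algorithm, for any features that do not lie in the union of two proper subspaces of their span. Sparsity is a first-order phase transition of the optimum, which we locate exactly. With $q$ samples, a slowly growing number $k$ of clusters and $n$ Gaussian irrelevant features, the irrelevant features act as an explicit trace-norm-type penalty. A group of relevant features of strength $\beta>1$ is selected when $n<(8/27)^2\beta^2q^3/k^2$ and lost beyond that point. Its normalized weight is asymptotically either zero or at least $8/9$. On pure noise the optimum selects exactly $k$ features below the threshold for $\beta=1$, and none above it.

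## 1. Introduction

In gene expression, text and image data, a few informative features are often hidden among very many irrelevant ones. The usual way to find them is to add an $L_0$ or $L_1$ term to a learning criterion. Wolf and Shashua (2005) found an unsupervised criterion that appears to need no such term. They weight the features, form the affinity matrix of the samples, and maximize the energy of its $k$ leading eigenvalues. In their experiments the weights come out positive, with a sharp drop between the large and the small ones. Sparse weights appear even on random data.

Their analysis leaves both observations open. Positivity is proved for a matrix with independent entries, which the matrix in the algorithm does not have. For sparsity they bound the total weight of the irrelevant features, which does not show that a gap exists. One would like to know what replaces the missing penalty, which features are selected, and how many irrelevant features the criterion can withstand.

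We answer these questions in three theorems. Theorem 4 proves positivity without any randomness. Theorem 6 shows that, for an arbitrary low-dimensional block of relevant features, the irrelevant ones can be replaced by a penalty of strength

$$\gamma=4k\sqrt{n/q^3}.$$

Theorem 7 treats relevant features that form orthogonal groups. It determines the limiting normalized weight of every feature, and shows that *the criterion is a hard-thresholding rule at level $\max(1,27\gamma/32)$*.

Earlier rigorous work concerns $k=1$, where the criterion is the fourth power of the $2\to4$ norm. That norm is hard to approximate in the worst case (Barak et al., 2012; see also Hopkins and Tiegel, 2026). For random data, Ge and Ma (2017) show that the high local maxima lie near individual features, for $n$ up to nearly $q^2$. A recent preprint (arXiv:2612.07768) treats maximizers beyond that range, and Auddy and Yuan (2023) study the related failure of kurtosis maximization. Our regime is different: $k$ grows, which makes the problem exactly solvable, and relevant features are present.

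It is known that noise features act as a ridge penalty in regression (Kobak et al., 2020), and that some supervised kernel criteria penalize themselves (Jordan et al., 2021). The square root in our penalty is the Legendre transform of the outlier formula for spiked random matrices (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011). That transition is continuous. Here the size of the spike is itself optimized, and this produces a jump.

## 2. The Relevancy Criterion

Let $\mathbf m_i\in R^q$ be the feature vectors and let $A_\alpha=\sum_i\alpha_i\mathbf m_i\mathbf m_i^\top$. The letter $Q$ always denotes a $q\times k$ matrix with orthonormal columns. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The next two definitions are due to Wolf and Shashua (2005).

**Definition 1 (Relevancy)** *The relevancy of the data is*

$$\mathcal R=\max_{\|\alpha\|=1,\;Q}\|A_\alpha Q\|_F^2.\tag{1}$$

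For fixed $Q$ the objective is a quadratic form $\alpha^\top G(Q)\alpha$. Let $h(Q)$ be the largest eigenvalue of $G(Q)$.

**Definition 2 ($Q-\alpha$ Iterations)** *Start from any $Q^{(0)}$ that is not orthogonal to all the features. Let $\alpha^{(t)}$ be a unit leading eigenvector of $G(Q^{(t-1)})$, and put $A=A_{\alpha^{(t)}}$.*

1. *In the Basic method, $Q^{(t)}$ consists of eigenvectors of $A$ for its $k$ eigenvalues of largest modulus.*
2. *In the Power-Embedded method, the range of $Q^{(t)}$ contains that of $AQ^{(t-1)}$.*

For a symmetric matrix $X$ put $F(X)=\sum_i(\mathbf m_i^\top X\mathbf m_i)^2$. If $\|X\|_F=1$ and the range of $X$ lies in that of $Q$, then $\mathrm{tr}(A_\alpha X)\le\|A_\alpha Q\|_F$. Maximizing over unit $\alpha$ gives

$$F(X)\le h(Q).\tag{2}$$

## 3. Positivity of $\alpha$

Call the features *indecomposable* if they do not lie in the union of two proper subspaces of their span. Any $2q-1$ or more features in general position in $R^q$ have this property. Some such condition is needed: for orthonormal features and $k=2$, the vector $(1,-1,0,\dots,0)/\sqrt2$ is optimal.

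The lemma below is an equality case of the Cauchy–Schwarz inequality. Arguments of this type are familiar for rank-one fits to semidefinite matrices (ten Berge and Kiers, 1991).

**Lemma 3** *Let the features be indecomposable and let $\|\alpha\|=1$. Suppose that $\varrho=\|Q'^\top A_\alpha Q\|_F>0$ and $h(Q),h(Q')\le\varrho^2$. Then there is an $X\succeq0$, with $\|X\|_F=1$ and range inside that of $Q$, such that $\pm\varrho\,\alpha_i=\mathbf m_i^\top X\mathbf m_i$ for all $i$, with one common sign.*

**Proof:** The SVD of $Q'^\top A_\alpha Q$ gives orthonormal $\mathbf u_l$ in the range of $Q$, orthonormal $\mathbf v_l$ in the range of $Q'$, and $\sigma_l>0$ with $\sum\sigma_l^2=1$, such that $\varrho=\sum_l\sigma_l\mathbf v_l^\top A_\alpha\mathbf u_l$. Put

$$x_i=\sum_l\sigma_l(\mathbf m_i^\top\mathbf u_l)^2,\quad y_i=\sum_l\sigma_l(\mathbf m_i^\top\mathbf v_l)^2,\quad z_i=\sum_l\sigma_l(\mathbf m_i^\top\mathbf u_l)(\mathbf m_i^\top\mathbf v_l).$$

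By (2), $\|x\|,\|y\|\le\varrho$. Since $|z_i|\le(x_i+y_i)/2$,

$$\varrho=\alpha^\top z\le\|z\|\le\|x+y\|/2\le\varrho .$$

Hence $\varrho\alpha=z$ and $2|z_i|=x_i+y_i$ for every $i$. So each feature is orthogonal either to all the vectors $\mathbf u_l-\mathbf v_l$ or to all the vectors $\mathbf u_l+\mathbf v_l$. By indecomposability one alternative holds for all features, and $z=\pm x$. Take $X=\sum_l\sigma_l\mathbf u_l\mathbf u_l^\top$. □

**Theorem 4 (Deterministic Perron–Frobenius)** *Let the features be indecomposable. For every $k$ and every start, each limit point of $\alpha^{(t)}$, in either method, satisfies $\alpha\ge0$ or $\alpha\le0$. The same holds for every maximizer of (1).*

**Proof:** In the Power-Embedded method,

$$h(Q^{(t-1)})=\|Q^{(t)\top}AQ^{(t-1)}\|_F^2\le h(Q^{(t)}).$$

In the Basic method,

$$h(Q^{(t-1)})\le\|Q^{(t)\top}AQ^{(t)}\|_F^2\le h(Q^{(t)}).$$

In both cases $h(Q^{(t)})$ increases to a limit $\varrho^2>0$. Given a limit point $\alpha$, pass to a subsequence along which $Q^{(t-1)}$ and $Q^{(t)}$ also converge, and apply Lemma 3. For a maximizer $(\alpha,Q)$, apply it with $\varrho^2=\mathcal R$ and any $Q'$ whose range contains that of $A_\alpha Q$. □

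## 4. Sparsity of $\alpha$

### 4.1 The Data Model

The irrelevant features follow the Gaussian case of the Wishart model proposed by Wolf and Shashua. The relevant features are deterministic.

**Definition 5 (Data Model)** *There are $n$ independent irrelevant features with law $N(0,I/q)$. The relevant features span a subspace $V$, and $F_0$ denotes their contribution to $F$. As $q\to\infty$ we assume, for a constant $K$,*

$$\log q=o(k),\quad k^3=o(q),\quad n\le q^K,\quad \gamma=4k\sqrt{n/q^3}\ge1/K,\quad \dim V=o(q),$$

*and $F_0(P)\le K\gamma k$ for all orthogonal projectors $P$ of rank $k$.*

All statements below hold on an event whose probability tends to one. The $o(\cdot)$ bounds are deterministic and uniform in the objects being quantified.

For a projector $P$, call $w_i=\|P\mathbf m_i\|^2$ the *leverage* of feature $i$. At the optimum the leverages are the weights, up to scale. The average leverage of the irrelevant features is $(1+o(1))k/q$, so a leverage of order one stands out by a factor of order $q/k$. This is sparsity in the sense of Wolf and Shashua, a gap between large and small weights.

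### 4.2 The Emergent Penalty

For $0\le x\le1$ define

$$\Psi(x)=\max_{0\le y\le1-x}\Big\{y^2+\gamma\sqrt{1-x-y}\Big\},\qquad \pi(x)=\Psi(0)-\Psi(x).$$

**Theorem 6 (Emergent Penalty)** *Let $Z$ range over symmetric matrices of rank at most $k$ with $0\preceq Z\preceq P_V$, where $P_V$ is the projector onto $V$. Then*

$$k\mathcal R=\frac{nk(k+2)}{q^2}+k\Psi(0)+\max_Z\big\{F_0(Z)-\mathrm{tr}\,\pi(Z)\big\}+o(\gamma k).\tag{3}$$

*If $(\alpha,Q)$ maximizes (1) and $P=QQ^\top$, then $Z=P_VPP_V$ attains the maximum in (3) up to $o(\gamma k)$. Moreover, with one common sign,*

$$\alpha_i=\pm(1+o(1))\,w_i/\sqrt{k\mathcal R}\quad\text{for every feature }i.$$

Since $\sqrt{1-x-y}\le\sqrt{1-y}-x/2$, the penalty is at least $\frac\gamma2\mathrm{tr}\,Z$. The irrelevant features thus supply the term that is missing from (1).

### 4.3 The Sparsity Gap

The constants come from the scalar problem

$$\psi(s)=\max_{0\le t\le1}\big\{st^2+\sqrt{1-t}\big\}.$$

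With $y=\sqrt{1-t}$, the expression in braces equals

$$1+(1-y)\,[\,s(1-y)(1+y)^2-1\,].$$

The maximum of $(1-y)(1+y)^2$ on $[0,1]$ is $32/27$. Hence a positive maximizer exists exactly when $s\ge27/32$.

Such a maximizer is stationary, so $4st\sqrt{1-t}=1$. The square bracket then equals $(1+y)/(4y)-1$, which forces $y\le1/3$. The positive maximizer is therefore the unique number $\tau(s)$ with

$$4s\,\tau\sqrt{1-\tau}=1,\qquad 8/9\le\tau<1 .$$

The function $\psi$ equals $1$ up to $27/32$ and increases strictly afterwards. It follows, by substituting $y=(1-x)t$ in the definition of $\Psi$, that $\pi(x)=\gamma(1-\sqrt{1-x})$ whenever $\gamma\ge32/27$.

We say that the relevant features form $r$ *groups* if there are orthonormal $\mathbf e_1,\dots,\mathbf e_r\in V$ and *strengths* $0<\beta_j\le K\gamma$ such that, for all projectors of rank $k$,

$$F_0(P)=\sum_j\beta_j\|P\mathbf e_j\|^4+o(\gamma).\tag{4}$$

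For example, group $j$ may consist of $\beta_j$ copies of $\mathbf e_j$. It may also consist of $N_j$ noisy features $\sqrt\rho\,\mathbf e_j+\sqrt{1-\rho}\,\mathbf z_i$, where all the $\mathbf e_j$ and $\mathbf z_i$ are orthonormal. In that case the vector of leverages is within Euclidean distance $2\sqrt k$ of the vector with entries $\rho\|P\mathbf e_j\|^2$. So (4) holds with $\beta_j=\rho^2N_j$, provided $kr=o(\gamma)$.

**Theorem 7 (All or Nothing)** *Let the relevant features form $r$ groups, $0\le r\le k$, and put*

$$b=\max(1,\,27\gamma/32).$$

*Assume that $27\gamma/32$ and all the ratios $\beta_j/b$ are bounded away from $1$. Let $k_+$ be the number of groups with $\beta_j>b$. Then every maximizer of (1) has the following properties, where $P=QQ^\top$.*

1. *If $\beta_j>b$ then $\|P\mathbf e_j\|^2=\tau(\beta_j/\gamma)+o(1)$. If $\beta_j<b$ then $\|P\mathbf e_j\|=o(1)$. Also $\|P\mathbf z\|=o(1)$ for unit $\mathbf z\in V$ orthogonal to all the $\mathbf e_j$.*
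2. *If $\gamma>32/27$, every irrelevant feature has leverage $o(1)$.*
3. *If $\gamma<32/27$, exactly $k-k_+$ irrelevant features have leverage $\tau(1/\gamma)+o(1)$, and all the others have leverage $o(1)$.*

A group of strength $\beta>1$ therefore survives up to

$$n^*=\Big(\frac8{27}\Big)^2\frac{\beta^2q^3}{k^2}$$

irrelevant features. At that point its normalized weight drops from $8/9$ to $0$. The case $r=0$ accounts for sparse weights on random data, and shows that a sparsity gap is not by itself evidence of structure.

## 5. Analysis of the Optimum

We first evaluate the criterion to accuracy $o(\gamma k)$. This proves Theorem 6, but it cannot resolve a single group, whose contribution is of order $\gamma$. We then use that result to control the exchange of one direction to accuracy $o(\gamma)$.

### 5.1 Three Estimates

From now on, sums over $i$ run over the irrelevant features. Put $\delta=q^{-3/5}$ and $L=\lceil5k/\delta\rceil$. Then

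$$k/q=o(\delta),\qquad k\delta=o(1),\qquad L\log n=o(q),\qquad \gamma=o(n/q^2).$$

For symmetric $D$ let $\xi_i(D)=\mathbf m_i^\top D\mathbf m_i-\mathrm{tr}D/q$, and let $\bar\xi_i(D)$ be this number clipped to $[-\delta,\delta]$. Let

$$W=\sqrt{q/n}\,\sum_i(\mathbf m_i\mathbf m_i^\top-I/q).$$

The letter $S$ denotes any set of at most $L$ irrelevant features, and $T_S=V+\mathrm{span}\{\mathbf m_i:i\in S\}$. The next three lemmas are proved in the appendix.

**Lemma 8**

*(a) The orthogonal complement of $V$ in $T_S$ has an orthonormal basis $(\mathbf f_i)_{i\in S}$ such that the matrices with columns $\mathbf f_i$ and $\mathbf m_i$ differ by $o(1)$ in operator norm.*

*(b) If $D$ has trace norm $\nu\le k$, then fewer than $L$ of the numbers $|\mathbf m_i^\top D\mathbf m_i|$ exceed $\delta/2$, and those sum to at most $2\nu$. In particular, $\sum_i|\xi_i(D)-\bar\xi_i(D)|\le2\nu$.*

**Lemma 9** *Let $l\in\{2,k\}$. For symmetric $D,D'$ of rank at most $l$ and Frobenius norm at most $\sqrt l$,*

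$$\sum_i\bar\xi_i(D)\bar\xi_i(D')=\frac{2n}{q^2}\mathrm{tr}(DD')+o(\gamma l).$$

**Lemma 10** *We have $\|W\|\le2+o(1)$, and the spectral distribution of $W$ converges to the semicircle law on $[-2,2]$. For every $T=T_S$ the following hold.*

*(a) Every unit vector satisfies $\mathbf x^\top W\mathbf x\le2\sqrt{1-\|P_T\mathbf x\|^2}+o(1)$.*

*(b) For each fixed $J$ there are linear isometries $U_0,\dots,U_J:T\to R^q$ with orthogonal ranges, $U_0$ being the inclusion, such that $\|WU_j-U_{j-1}-U_{j+1}\|=o(1)$ for $j<J$. Here $U_{-1}=0$.*

Let $J$ tend to infinity so slowly that the error in (b) is $o(1/J)$. For unit $\mathbf f\in T$ and $0<t\le1$, let $\mathbf f[t]$ be the unit vector in the direction of $\sum_{j<J}(1-t)^{j/2}U_j\mathbf f$. Uniformly for $t$ bounded away from zero,

$$P_T\mathbf f[t]=c\,\mathbf f\ \text{ with }\ t\le c^2\le t+o(1),\qquad \mathbf f[t]^\top W\mathbf f[t]=2\sqrt{1-t}+o(1).\tag{5}$$

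If $\mathbf f\perp\mathbf f'$, then $\mathbf f[t]\perp\mathbf f'[t']$.

### 5.2 Proof of Theorem 6

*Expansion.* For a projector $P$ of rank $l\le k$, let $S(P)=\{i:w_i>\delta\}$. By Lemma 8, $|S(P)|<L$ and $\sum_{S(P)}w_i\le2k$. Consequently

$$\sum_i\xi_i(P)^2=\sum_i\bar\xi_i(P)^2+\sum_{S(P)}w_i^2+O(k\delta).$$

Expanding $w_i^2=(l/q+\xi_i(P))^2$ and applying Lemma 9 gives

$$F(P)=\frac{nl(l+2)}{q^2}+F_0(P)+\sum_{S(P)}w_i^2+\frac{\gamma l}{2k}\mathrm{tr}(PW)+o(\gamma k).\tag{6}$$

All terms after the first are $O(\gamma k)$.

*Reduction to projectors.* The features are almost surely indecomposable. Let $(\alpha,Q)$ be a maximizer, take $X$ from Lemma 3, and put $Y=\sqrt kX$ and $P=QQ^\top$. Then $F(Y)=k\mathcal R$. By (2), no projector of rank $k$ has a larger value.

Write $Y=\sum_{l\le k}y_l\mathbf u_l\mathbf u_l^\top$ in an orthonormal basis of the range of $Q$. As a quadratic form in $y$,

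$$F(Y)=\frac n{q^2}\Big[\Big(\sum_l y_l\Big)^2+2\|y\|^2\Big]+y^\top By$$

for a symmetric matrix $B$. By (6), the form $B$ is $O(\gamma k)$ on all vectors with entries in $\{0,1\}$. By polarization, $|y^\top By'|\le C\gamma k\|y\|_\infty\|y'\|_\infty$ for all $y,y'$.

Our $y$ is non-negative with $\|y\|^2=k$, so $\eta=\|y-\mathbf 1\|$ satisfies $\eta^2=2(k-\sum y_l)$. Therefore

$$0\le F(Y)-F(P)\le-\frac{nk}{2q^2}\eta^2+C\gamma k(2\eta+\eta^2).$$

Since $\gamma=o(n/q^2)$, this gives $\eta=O(k^2/(\gamma q))=o(1)$, which proves the formula for $\alpha_i$. It also gives $F(Y)-F(P)=O(k^3/q)$. Thus

$$F(P')\le k\mathcal R=F(P)+o(1)\quad\text{for all projectors }P'\text{ of rank }k.\tag{7}$$

*Upper bound.* Let $T=T_{S(P)}$, $B_1=Q^\top P_VQ$ and $B_2=Q^\top(P_T-P_V)Q$. Lemma 8(a) gives

$$\sum_{S(P)}w_i^2\le\Big\|\sum_{S(P)}Q^\top\mathbf m_i\mathbf m_i^\top Q\Big\|_F^2=\|B_2\|_F^2+o(k).$$

Define

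$$\Delta=2\,\mathrm{tr}\sqrt{I-B_1-B_2}-\mathrm{tr}(PW).$$

Lemma 10(a), applied in an eigenbasis of $B_1+B_2$, shows that $\Delta\ge-o(k)$.

List the eigenvalues $x_l$ of $B_1$ in decreasing order and the eigenvalues $y_l$ of $B_2$ in increasing order. By Lidskii's theorem (Bhatia, 1997), $(x_l+y_l)$ is majorized by the spectrum of $B_1+B_2$. Hence $x_l+y_l\le1$, and by concavity

$$\mathrm{tr}\sqrt{I-B_1-B_2}\le\sum_l\sqrt{1-x_l-y_l}.$$

The nonzero $x_l$ are the nonzero eigenvalues of $Z=P_VPP_V$, and $F_0(P)=F_0(Z)$. So (6) yields

$$F(P)\le\frac{nk(k+2)}{q^2}+k\Psi(0)+F_0(Z)-\mathrm{tr}\,\pi(Z)-\frac\gamma2\Delta+o(\gamma k).\tag{8}$$

*Lower bound.* Let $Z^*=\sum_{l\le k}x_l\mathbf v_l\mathbf v_l^\top$ be a spectral decomposition of a maximizer in (3), padded with zero terms. Let $y_l$ attain $\Psi(x_l)$. Take $S$ to be the first $k$ irrelevant features. Let $\mathbf b_l$ be the unit vector along $\sqrt{x_l}\mathbf v_l+\sqrt{y_l}\mathbf f_l$, or $\mathbf f_l$ if that vector vanishes. The $\mathbf b_l$ are orthonormal.

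Fix $\varepsilon>0$, put $t_l=\max(x_l+y_l,\varepsilon)$, and let $P'$ project onto the span of the vectors $\mathbf b_l[t_l]$. By (5),

$$P_VP'P_V\succeq Z^*,\qquad \|P'\mathbf m_l\|^2\ge y_l-o(1),$$

$$\mathrm{tr}(P'W)\ge2\sum_l\sqrt{1-x_l-y_l}-2\varepsilon k-o(k).$$

By (6), $F(P')$ is at least the right side of (3) minus $\varepsilon\gamma k$. Since $\varepsilon$ is arbitrary, (7) and (8) give (3) and the near-optimality of $Z$. They also give

$$\Delta=o(k).\tag{9}$$

□

### 5.3 Exchanging One Direction

The following lemma is the main step toward Theorem 7. A union bound over all projectors would leave an error of order $\gamma$, as large as the effect we want to measure. We use (9) to confine $P$ to a small subspace, constructed without looking at the test direction $\mathbf u$.

**Lemma 11** *For the projector $P$ of any maximizer and every unit vector $\mathbf u$,*

$$\sum_i\xi_i(P)\,\xi_i(\mathbf u\mathbf u^\top)=\frac{2n}{q^2}\mathbf u^\top P\mathbf u+\sum_{S(P)}w_i(\mathbf m_i^\top\mathbf u)^2+o(\gamma).$$

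**Proof:** Let $N_{\mathbf u}(D)=\sum_i\xi_i(D)\bar\xi_i(\mathbf u\mathbf u^\top)$, which is linear in $D$. The numbers $d_i=\xi_i(\mathbf u\mathbf u^\top)-\bar\xi_i(\mathbf u\mathbf u^\top)$ are non-negative, sum to at most $2$, and satisfy $|d_i-(\mathbf m_i^\top\mathbf u)^2|\le2\delta$. Outside $S(P)$ we have $|\xi_i(P)|\le\delta$. Hence

$$\sum_i\xi_i(P)d_i=\sum_{S(P)}w_i(\mathbf m_i^\top\mathbf u)^2+O(k\delta).$$

It remains to evaluate $N_{\mathbf u}(P)$. Its Lipschitz constant in $\mathbf u$ is polynomial in $q$, so we may restrict $\mathbf u$ to a fixed net of size $\exp(Cq\log q)$.

Write $P=P_0+\mathbf v\mathbf v^\top$, where $P_0$ is a projector of rank $k-1$ with $P_0\mathbf u=0$. Lemmas 8(b) and 9 give

$$N_{\mathbf u}(\mathbf v\mathbf v^\top)=\frac{2n}{q^2}\mathbf u^\top P\mathbf u+o(\gamma).$$

We must show that $N_{\mathbf u}(P_0)=o(\gamma)$.

*A conditional bound.* Fix $\mathbf u$ and $S$. Condition on the features in $S$, and on the components orthogonal to $\mathbf u$ of all the features. Let $E\subset\mathbf u^\perp$ be a subspace determined by this information. Let $\mathcal D_E$ be the set of symmetric matrices supported on $E$ with rank at most $k$ and Frobenius norm $\sqrt k$.

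For $D\in\mathcal D_E$ the coefficients $c_i=\bar\xi_i(D)$ are now fixed. The variables $\bar\xi_i(\mathbf u\mathbf u^\top)$, $i\notin S$, are independent, with subexponential norm $O(1/q)$ and superpolynomially small mean. By Bernstein's inequality, with conditional probability at least $1-2e^{-\Lambda}$,

$$\Big|\sum_{i\notin S}c_i\bar\xi_i(\mathbf u\mathbf u^\top)\Big|\le\frac Cq\big(\|c\|\sqrt\Lambda+\delta\Lambda\big)+o(1).$$

The set $\mathcal D_E$ has a $\sqrt k/4$-net of size $\exp(Ck\dim E)$ (Candès and Plan, 2011, Lemma 3.1). Take $\Lambda=C'(k\dim E+q\log q)$. This permits a union bound over that net, over $\mathbf u$ and over $S$.

On the events of Lemmas 8 and 9 we have $\|c\|^2\le3nk/q^2$. Restoring the terms in $S$ and removing the clipping from $c_i$ costs $O(k\delta)$. A difference of two members of $\mathcal D_E$ splits into two orthogonal pieces of rank at most $k$. By linearity, the supremum of $|N_{\mathbf u}|$ is thus at most twice its maximum on the net. We obtain

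$$\sup_{\mathcal D_E}|N_{\mathbf u}|\le C\gamma\sqrt{\dim E/q}+o(\gamma).\tag{10}$$

We use (10) for $E=\mathbf u^\perp$ and for the following subspace.

*The subspace.* Fix a small $\varepsilon>0$. Let $W_{\mathbf u}$ be the compression of $W$ to $\mathbf u^\perp$. Obtain $\widetilde W$ by rounding its eigenvalues down to multiples of $\varepsilon^2$. Let $E$ be the smallest $\widetilde W$-invariant subspace containing

- the projection of $T=T_S$ onto $\mathbf u^\perp$, and
- the eigenvectors of $W_{\mathbf u}$ with eigenvalue above $2-\varepsilon$.

This subspace is determined by the conditioning. By interlacing and the semicircle law,

$$\dim E\le\varepsilon q/2+O(\varepsilon^{-2}\dim T)\le\varepsilon q.$$

For a unit vector $\mathbf x\perp\mathbf u$, put $a=\|P_E\mathbf x\|^2$ and $t=\|P_T\mathbf x\|^2$. The vector $\mathbf x-P_E\mathbf x$ is orthogonal to $T$. Apply Lemma 10(a) to $P_E\mathbf x$, and then the Cauchy–Schwarz inequality:

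$$\begin{aligned}\mathbf x^\top W\mathbf x&\le2\sqrt{a(a-t)}+(2-\varepsilon)(1-a)+\varepsilon^2+o(1)\\&\le2\sqrt{1-t}-\varepsilon(1-a)+\varepsilon^2+o(1).\end{aligned}\tag{11}$$

Now take $S=S(P)$. By interlacing, the analogue of $\Delta$ for $P_0$ is at most $\Delta+\|W\|=o(k)$. Sum (11) over an orthonormal basis of the range of $P_0$ that diagonalizes $P_0P_TP_0$. This gives

$$\|(I-P_E)P_0\|_F^2\le2\varepsilon k.$$

So $P_0-P_EP_0P_E$ has rank at most $2k$ and Frobenius norm $O(\sqrt{\varepsilon k})$. Apply (10) on $E$ to $P_EP_0P_E$, and on $\mathbf u^\perp$ to two pieces of the remainder. We get $|N_{\mathbf u}(P_0)|\le C\gamma\sqrt\varepsilon+o(\gamma)$, and $\varepsilon$ is arbitrary. □

### 5.4 Proof of Theorem 7

The rest of the argument is deterministic. If a uniform assertion failed, it would fail by a fixed margin along some sequence of data sets satisfying the estimates above. We may therefore pass to subsequences along which bounded quantities converge.

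Let $S$ consist of $S(P)$ and one further irrelevant feature $i_0$, and let $T=T_S$. An *item* $a$ is one of the following:

- a group $j$, with $\mathbf f_a=\mathbf e_j$ and $s_a=\beta_j/\gamma$;
- a feature in $S$, with $\mathbf f_a$ from Lemma 8 and $s_a=1/\gamma$.

The $\mathbf f_a$ are orthonormal. Put $w_a=\|P\mathbf f_a\|^2$, which for a feature differs from its leverage by $o(1)$, and

$$H=\tfrac12W+2\sum_as_aw_a\mathbf f_a\mathbf f_a^\top .$$

Note that $\|H\|=O(1)$.

**Step 1: the exchange inequality.** Let $\mathbf u$ be a unit vector in the range of $P$, and let $\mathbf u'$ be a unit vector orthogonal to the range of $P-\mathbf u\mathbf u^\top$. Put $D=\mathbf u'\mathbf u'^\top-\mathbf u\mathbf u^\top$, so that $P+D$ is a projector of rank $k$.

The contribution of the irrelevant features to $F$ changes by $2\sum w_i\xi_i(D)+\sum\xi_i(D)^2$. By Lemma 11 the first term equals

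$$\frac\gamma2\mathrm{tr}(WD)+\frac{4n}{q^2}\mathrm{tr}(PD)+2\sum_{S(P)}w_i\,\mathbf m_i^\top D\mathbf m_i+o(\gamma).$$

By Lemma 9, for any set $I$ of at most two features, the second is at least

$$\frac{2n}{q^2}\|D\|_F^2+\sum_{i\in I}(\mathbf m_i^\top D\mathbf m_i)^2-o(\gamma).$$

The terms in $n/q^2$ cancel, because $\|P+D\|_F=\|P\|_F$. Using (4), (7) and Lemma 8(a), we find for any set $\mathcal I$ of at most two items

$$\mathbf u'^\top H\mathbf u'-\mathbf u^\top H\mathbf u+\sum_{a\in\mathcal I}s_a(\mathbf f_a^\top D\mathbf f_a)^2\le o(1).\tag{12}$$

This remains true if the conditions on $\mathbf u$ and $\mathbf u'$ hold only up to $o(1)$.

**Step 2: $P$ lies at the top of the spectrum of $H$.** Let $\lambda$ be the minimum of $\mathbf u^\top H\mathbf u$ over unit vectors in the range of $P$. For each fixed $\varepsilon>0$, the matrix $H\succeq W/2$ has more than $k$ eigenvalues above $1-\varepsilon$. The span of their eigenvectors meets the kernel of $P$, so (12) gives $\lambda\ge1-o(1)$.

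Next, rotate any $\mathbf u$ by a small fixed angle toward any vector in the kernel of $P$. Inequality (12), with the angle then sent to zero, gives $\|(I-P)HP\|=o(1)$. Thus $H$ is within $o(1)$ of a matrix that commutes with $P$ and is at least $\lambda$ on its range. For every continuous $g\ge0$ that equals $1$ on $[1-\varepsilon,\infty)$, it follows that

$$P\preceq g(H)+o(1)I.\tag{13}$$

**Step 3: each item is all or nothing.** Take any sequence of items, and write $\mathbf f=\mathbf f_a$. Assume that $s_a\to s$, $w_a\to w$, and $(U_i\mathbf f)^\top P\,U_j\mathbf f\to\Pi_{ij}$ for all fixed $i,j\ge0$. Then $\Pi$ is an operator on $\ell^2$ with $0\preceq\Pi\preceq I$ and $\Pi_{00}=w$.

By Lemma 10(b), the action of $H$ on the vectors $U_j\mathbf f$ converges to that of a tridiagonal operator $\mathsf H$. Its off-diagonal entries are $1/2$, and its only possibly nonzero diagonal entry is $\mathsf H_{00}=2sw$. Approximating $g$ by polynomials in (13) gives $\Pi\preceq g(\mathsf H)$. So $\Pi$ is dominated by the spectral projector of $\mathsf H$ on $[1,\infty)$.

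The essential spectrum of $\mathsf H$ is $[-1,1]$. Put $\theta=4sw$. Solving the recurrence shows that $\mathsf H$ has an eigenvalue in $[1,\infty)$ only if $\theta>1$. In that case there is exactly one, with unit eigenvector $\phi_j\propto\theta^{-j}$. Hence either $\Pi=0$, or $\theta>1$ and $\Pi=p\,\phi\phi^\top$ with $0<p\le1$.

Consider the second case. Put $t_0=\phi_0^2=1-\theta^{-2}$, so that $w=pt_0$. Take $\mathbf u'=\mathbf f[t_0]$ and $\mathbf u=P\mathbf u'/\|P\mathbf u'\|$. The vector $\mathbf u'$ is an approximate eigenvector of $H$. Since $P$ almost commutes with $H$, so is $\mathbf u$, with the same eigenvalue. Also $\mathbf f^\top D\mathbf f\to(1-p)t_0$. As $s>0$, inequality (12) forces $p=1$.

Thus $\mathbf f[w]$ lies within $o(1)$ of the range of $P$. Since $\Pi=\phi\phi^\top$, the rest of that range is asymptotically orthogonal to $\mathbf f[t]$ for each fixed $t>0$. Exchange $\mathbf f[w]$ for $\mathbf f[t]$. By (5) and (12),

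$$\big(\sqrt{1-t}+2swt\big)-\big(\sqrt{1-w}+2sw^2\big)+s(t-w)^2\le0 .$$

This says that $w$ maximizes $st^2+\sqrt{1-t}$. Therefore $s\ge27/32$ and $w=\tau(s)$.

Call an item *selected* if $w_a>1/2$, and *free* otherwise. We have shown that free items have $\Pi=0$ and $w_a=o(1)$, while selected items have $w=\tau(s)$. The item $i_0$ is free. The same argument with $\mathsf H_{00}=0$ gives $\|P\mathbf z\|=o(1)$ for unit $\mathbf z\in V$ orthogonal to all the $\mathbf e_j$.

**Step 4: which items are selected.** Let $a$ be selected and $a'$ free. Exchange $\mathbf f_a[w_a]$ for $\mathbf f_{a'}[t]$, use $\mathcal I=\{a,a'\}$ in (12), and optimize over $t$. In the limit,

$$\psi(s_{a'})\le\psi(s_a).\tag{14}$$

With $a'=i_0$, this and Step 3 give $s_a\ge\max(1/\gamma,27/32)=b/\gamma$ in the limit. So the groups with $\beta_j<b$ are free. If $\gamma>32/27$, all the features in $S$ are free as well. Features outside $S$ have leverage at most $\delta$, and part 2 follows.

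Let $N$ be the number of selected items. Suppose that some free item $a'$ has limiting value $s_{a'}>27/32$. Exchanging the vector that attains $\lambda$ for $\mathbf f_{a'}[t]$ gives $\lambda\ge\psi(s_{a'})>1$ in the limit. The matrix $H$ has at least $k$ eigenvalues that are at least $\lambda$. But $H$ is within $o(1)$ of $W/2$ plus a matrix of rank $N$, and $\|W/2\|\le1+o(1)$. Hence $N\ge k$.

If a group with $\beta_j>b$ were free, we would have $N\ge k\ge r$. Some irrelevant feature would then be selected, contradicting (14). This proves part 1. If $\gamma<32/27$, the free item $i_0$ shows that $N\ge k$.

**Step 5: at most $k$ items are selected.** The vectors $\phi_a=\mathbf f_a[w_a]$ of the selected items are orthonormal. By Lemma 10(b), the matrix of $H$ in these vectors is within $o(1)$ of a diagonal matrix in operator norm. Let $a$ give its smallest diagonal entry.

If $N>k$, their span contains a unit vector $\mathbf u'$ with $P\mathbf u'=0$, and

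$$\mathbf u'^\top H\mathbf u'\ge\phi_a^\top H\phi_a-o(1).$$

Since $\phi_a$ is almost in the range of $P$, we have $\phi_a^\top\mathbf u'=o(1)$. The vector $\mathbf f_a$ is orthogonal to the other $\phi_{a'}$, so $\mathbf f_a^\top\mathbf u'=o(1)$ too. Exchanging $\phi_a$ for $\mathbf u'$ in (12) gives $s_aw_a^2\le o(1)$, which is impossible. Hence $N\le k$, and part 3 follows. □

## 6. Conclusions

Positivity and sparsity in the $Q-\alpha$ method have different causes. Positivity follows from the alternating maximization itself. Sparsity comes from a competition: turning a direction toward a group earns $\beta t^2$, while turning it away from the top of the noise spectrum costs $\gamma(1-\sqrt{1-t})$. The best compromise is either $t=0$ or $t\ge8/9$.

The sparsity theorems have three limits. They assume Gaussian irrelevant features. They require $\log q\ll k\ll q^{1/3}$, and we do not claim the same constants for fixed $k$. Finally, unlike Theorem 4, they describe global maximizers, and do not say when the iterations reach one from a random start.

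## Appendix A. Random Matrix Estimates

Besides Bernstein's inequality, we use two standard facts about an $N\times d$ matrix $\Gamma$ of independent standard Gaussians, $N\ge d$ (Davidson and Szarek, 2001; Vershynin, 2018). Each fails with probability at most $2e^{-t^2/2}$.

**(G1)** All singular values of $\Gamma$ lie within $\sqrt d+t$ of $\sqrt N$.

**(G2)** For a fixed set $\mathcal U$ of unit vectors and a standard Gaussian vector $\mathbf g$,

$$\sup_{\mathbf x\in\mathcal U}\|\Gamma\mathbf x\|\le\sqrt N+\mathrm E\sup_{\mathbf x\in\mathcal U}\mathbf g^\top\mathbf x+t.$$

We take $t^2=10L\log n$. Then $t=o(\sqrt q)$, and a union bound over all $S$ is affordable.

**Proof of Lemma 8:** Let $M_S$ have columns $\mathbf m_i$, $i\in S$. By (G1), applied to the matrix or its transpose, $\|P_VM_S\|=o(1)$. Likewise all singular values of $(I-P_V)M_S$ are $1+o(1)$. The polar factor of the latter matrix gives the $\mathbf f_i$.

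In particular $\|M_S\|^2\le2$, so $\sum_S|\mathbf m_i^\top D\mathbf m_i|\le2\nu$ for every $S$. Since $L\delta/2>2k$, fewer than $L$ terms can exceed $\delta/2$. The last claim follows from $|\mathrm{tr}D|/q\le\delta/2$. □

**Proof of Lemma 9:** We have $\mathrm E\,\xi_i(D)\xi_i(D')=2\,\mathrm{tr}(DD')/q^2$, and $\xi_i(D)$ has subexponential norm $O(\sqrt l/q)$. Since $\delta q/\sqrt l\ge q^{1/5}$, clipping changes the expectation by a superpolynomially small amount.

Each clipped product is bounded by $\delta^2$ and has variance $O(l^2/q^4)$. When all $\|\mathbf m_i\|\le2$, the sum has Lipschitz constant polynomial in $q$. So it suffices to treat a net of $\exp(Clq\log q)$ pairs. With $\Lambda=C'lq\log q$, Bernstein's inequality bounds all deviations on the net by

$$O\Big(\frac{l\sqrt{n\Lambda}}{q^2}+\delta^2\Lambda\Big)=O\Big(\gamma l\frac{\sqrt{l\log q}}k+lq^{-1/5}\log q\Big)=o(\gamma l).\qquad\square$$

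**Proof of Lemma 10:** The norm bound follows from (G1). The semicircle limit for $q/n\to0$ is the theorem of Bai and Yin (1988).

Fix $S$ and condition on its features. Let $\Gamma$ have rows $\sqrt q\,\mathbf m_i^\top$, $i\notin S$. It is independent of $T$, and by Lemma 8,

$$W=\frac{\Gamma^\top\Gamma-nI}{\sqrt{nq}}+o(1)\quad\text{in operator norm}.$$

(a) Apply (G2) to the unit vectors with $\|P_T\mathbf x\|^2\ge a$, for $a=0,1/q,\dots,1$. The expected supremum is at most $\sqrt{q(1-a)}+\sqrt{\dim T}$. Hence

$$\|\Gamma\mathbf x\|\le\sqrt n+\sqrt{q(1-\|P_T\mathbf x\|^2)}+o(\sqrt q).$$

Square this and use $q=o(n)$.

(b) We use a block form of Gaussian bidiagonalization (Silverstein, 1985; for spiked models see Bloemendal and Virág, 2013). Let $d=\dim T$, and identify $U_0$ with an orthonormal basis of $T$. Define successive polar decompositions

$$Y_jA_j=\Big(I-\sum_{i<j}Y_iY_i^\top\Big)\Gamma U_j,\qquad U_{j+1}B_{j+1}=\Big(I-\sum_{i\le j}U_iU_i^\top\Big)\Gamma^\top Y_j ,$$

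where $A_j$ and $B_j$ are positive semidefinite $d\times d$ matrices and $B_0=0$.

Given the earlier steps, the compression of $\Gamma$ to the directions not yet exposed is standard Gaussian. So the right sides are standard Gaussian matrices with $d$ columns, in spaces of dimension $n-|S|-jd$ and $q-(j+1)d$. By (G1),

$$A_j=\sqrt n\,I+o(\sqrt q),\qquad B_{j+1}=\sqrt q\,I+o(\sqrt q).$$

By construction $\Gamma U_j=Y_{j-1}B_j+Y_jA_j$ and $\Gamma^\top Y_j=U_jA_j+U_{j+1}B_{j+1}$. Therefore

$$\begin{aligned}\Gamma^\top\Gamma U_j&=U_{j-1}A_{j-1}B_j+U_j(A_j^2+B_j^2)+U_{j+1}B_{j+1}A_j\\&=nU_j+\sqrt{nq}\,\big(U_{j-1}+U_{j+1}+o(1)\big).\qquad\square\end{aligned}$$
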